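# On short proofs of two primal regularity estimates for set-valued mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cibulka and Fabian estimated the rate of openness of a set-valued mapping with closed graph and closed convex domain that is approximated by a convex set $\mathcal A$ of uniformly open linear operators. Their theorem has six cases. We give one short argument that applies when the norm closure of $\mathcal A$ is compact in the strong operator topology, or when $\mathcal A$ is bounded and the domain space is reflexive. It covers the first five cases with the same constant and removes their assumptions of upper semi-continuity, compact convex values, and separability. The sixth case is false as printed; we give a counterexample and prove it for $\mathcal A$ closed in the strong operator topology. We also shorten the proof of their estimate for a sum $f+F$, where $\mathcal A$ is norm compact and the approximating mappings have convex fibers.

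**Key Words.** linear openness, metric regularity, bunch of linear operators, strong operator topology, minimax theorem, approachability

**AMS Subject Classification (2010)** 49J53, 49J52, 47J07.

## 1 Introduction

Linear openness of a non-linear mapping is usually inherited from an approximation. In the theorem of L.M. Graves [9] the approximation is one surjective operator. A non-smooth mapping may require a whole convex set $\mathcal A$ of operators. This setting was treated by B.H. Pourciau [13] in finite dimensions, by M. Fabian and D. Preiss [7] in reflexive spaces, and by Z. Páles [12] under norm compactness. Mappings restricted to convex sets were studied by R. Cibulka, M. Fabian, and A.D. Ioffe [5].

Our subject is the extension to set-valued mappings in [4, Theorem 3.11], which we regard as the main result of that paper. The only proof known to us is the original one. It rests on Ioffe's criterion and splits into three arguments. The first uses a separate theorem on homogeneous approximations and smooth norms close to the given one. The second uses a partition of unity and the Kakutani–Glicksberg theorem, and the third handles a single operator.

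We replace these by one argument, adapted from D. Blackwell's theory of repeated games [1]. The difficulty is that one must choose a displacement before knowing which $A\in\mathcal A$ describes its effect. A fixed point theorem resolves this in one step, but it needs convex values. We take many small steps instead. The minimax theorem supplies a direction which, whatever $A$ turns out to be, does not increase the accumulated error to first order. Neither a selection nor a topological fixed point theorem is needed.

The resulting Theorem 3.2 contains cases (c1)–(c5) of [4, Theorem 3.11]. The remaining case (c6) cannot be proved as printed, because it is false (Example 3.4). We prove it under the additional assumption that $\mathcal A$ is closed in the strong operator topology. The other theorem on sets of operators, [4, Theorem 3.6], is proved in full as Theorem 3.5. All references to [4] concern the preprint.

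Section 2 contains an iteration lemma and the classical facts that we quote. Section 3 contains the results, with comments on their origin.

**Notations and terminology.** Throughout, $X$ and $Y$ are real Banach spaces with closed unit balls $B_X$ and $B_Y$, and $B(x,r)$ is a closed ball. We write $\operatorname{dom}F$ and $\operatorname{gph}F$ for the domain and the graph of $F:X\rightrightarrows Y$, and $\operatorname{co}$ for the convex hull. On the space $\mathcal L(X,Y)$ of bounded operators, SOT and WOT denote the topologies of pointwise norm convergence and pointwise weak convergence. For $\mathcal A\subset\mathcal L(X,Y)$ we put $\mathcal Ax:=\{Ax: A\in\mathcal A\}$.

## 2 Background from regularity theory

Let $(\bar x,\bar y)\in\operatorname{gph}F$. The *rate of openness* $\operatorname{sur}F(\bar x,\bar y)$ is the supremum of those $c>0$ for which
$$B(v,ct)\subset F(B(x,t))$$
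holds for all $(x,v)\in\operatorname{gph}F$ near $(\bar x,\bar y)$ and all small $t>0$. It is $0$ if there is no such $c$.

Approximate solvability is enough to estimate this rate. The following statement is the classical iteration of Graves [9]; compare [10, Section 3].

**Proposition 2.1.** *Let the graph of $F:X\rightrightarrows Y$ be closed in a vicinity of its point $(\bar x,\bar y)$, and let $a>0$, $0<b<c$, and $\delta>0$. Suppose that for all $(x,v)\in\operatorname{gph}F\cap\big(B(\bar x,\delta)\times B(\bar y,\delta)\big)$, $t\in(0,\delta)$, and $y\in B(v,ct)$ there is $(x',v')\in\operatorname{gph}F$ with*
$$\|x'-x\|\le at\quad\text{and}\quad\|v'-y\|\le bt.$$
*Then $\operatorname{sur}F(\bar x,\bar y)\ge(c-b)/a$.*

*Proof.* Take $(x_0,v_0)\in\operatorname{gph}F$ near $(\bar x,\bar y)$, a small $t>0$, and $y\in B(v_0,(c-b)t)$. Put $q:=b/c$ and $t_n:=(1-q)q^nt$. Then $ct_0=(c-b)t$, $bt_n=ct_{n+1}$, and $\sum t_n=t$. The assumption yields successively $(x_n,v_n)\in\operatorname{gph}F$ with
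$$\|x_{n+1}-x_n\|\le at_n\quad\text{and}\quad\|v_n-y\|\le ct_n.$$
These points stay near $(\bar x,\bar y)$, since $\|x_n-x_0\|\le at$ and $\|v_n-v_0\|\le2ct$. They converge to a point $(x,y)\in\operatorname{gph}F$ with $\|x-x_0\|\le at$. □

We quote four classical theorems. The last one is used only in Theorem 3.5.

* *Ekeland's principle* [6]. If $\varphi$ is continuous and bounded above on a non-empty complete metric space $(S,d)$, then some $p\in S$ satisfies $\varphi(p')-\varphi(p)<d(p',p)$ for all $p'\ne p$.
* *The minimax theorem* [8]. Let $C$ and $\mathcal A$ be non-empty convex sets, with $C\subset X$ weakly compact. If $\phi:C\times\mathcal A\to\mathbb R$ is affine in each variable and weakly continuous in the first, then $\min_u\sup_A\phi(u,A)=\sup_A\min_u\phi(u,A)$.
* *Troyanski's theorem* [14]. A reflexive space has an equivalent norm whose square is everywhere Fréchet differentiable. In finite dimensions a Euclidean norm will do.
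* *Kakutani's theorem* [11]. A set-valued self-mapping of a non-empty finite-dimensional compact convex set has a fixed point if it has closed graph and non-empty convex values.

## 3 Regularity statements

We begin with a linear statement, which is a version of Blackwell's half-space condition [1].

**Proposition 3.1.** *Let $D\subset B_X$ and $\mathcal A\subset\mathcal L(X,Y)$ be non-empty convex sets, and let $c>0$ be such that $A(D)\supset cB_Y$ for all $A\in\mathcal A$. Assume that either*

*(a) the norm closure of $\mathcal A$ is SOT-compact, or*

*(b) $X$ is reflexive and $D$ is closed.*

*Then for every $z\in cB_Y$ and $\eta>0$ there is a reflexive subspace $E\subset Y$ with the following property. For each $e^*\in E^*$ there is $u\in D$ such that each $A\in\mathcal A$ admits $w\in E$ with*
$$\langle e^*,w\rangle\le0\quad\text{and}\quad\|Au-z-w\|\le3\eta.\tag{1}$$

*Proof.* We first find a weakly compact convex set $C\subset D$ and a reflexive subspace $E\ni z$ such that
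$$z\in A(C)+\eta B_Y\quad\text{and}\quad A(C)\subset E+\eta B_Y\quad\text{for all }A\in\mathcal A.\tag{2}$$

Under (a), the SOT-open sets $\{A:\|Au-z\|<\eta\}$, $u\in D$, cover the norm closure of $\mathcal A$. Choose $u_1,\dots,u_m$ giving a finite subcover, and put $C:=\operatorname{co}\{u_1,\dots,u_m\}$. Let $E$ be spanned by $z$ and a finite $\eta$-net of the relatively compact set $\bigcup_i\mathcal Au_i$.

Under (b), take $C:=D$ and $E:=Y$. The space $Y$ is reflexive because any of the weakly compact sets $A(D)$ contains $cB_Y$.

Now let $e^*\in E^*$, and let $y^*\in Y^*$ be an extension of the same norm. By (2), $\min_{u\in C}\langle y^*,Au-z\rangle\le\eta\|e^*\|$ for each $A\in\mathcal A$. The minimax theorem gives one $u\in C$ such that
$$\langle y^*,Au-z\rangle\le\eta\|e^*\|\quad\text{for all }A\in\mathcal A.$$
Given $A$, use (2) to find $w_0\in E$ with $\|Au-z-w_0\|\le\eta$. Then $\langle e^*,w_0\rangle\le2\eta\|e^*\|$. Pick $n\in B_E$ with $\langle e^*,n\rangle=\|e^*\|$ and put $w:=w_0-2\eta n$. □

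**Theorem 3.2.** *Let $F:X\rightrightarrows Y$ have closed graph and convex domain, and let $(\bar x,\bar y)\in\operatorname{gph}F$. Let $\mathcal A\subset\mathcal L(X,Y)$ be convex, and let $r,\beta,\varepsilon,\varrho>0$ be such that*
$$F(x)\cap B(\bar y,r)\subset F(x')+\mathcal A(x-x')+\beta\|x-x'\|B_Y\quad\text{for all }x,x'\in\operatorname{dom}F\cap B(\bar x,r),\tag{3}$$
$$\varepsilon(\beta+\varrho)B_Y\subset A\big(\varepsilon B_X\cap(\operatorname{dom}F-\bar x)\big)\quad\text{for all }A\in\mathcal A.\tag{4}$$
*Assume that either*

*(a) the norm closure of $\mathcal A$ is SOT-compact, or*

*(b) $X$ is reflexive, $\mathcal A$ is bounded, and $\operatorname{dom}F$ is closed.*

*Then $\operatorname{sur}F(\bar x,\bar y)\ge\varrho$.*

*Proof.* Passing to $x\mapsto(F(\bar x+\varepsilon x)-\bar y)/\varepsilon$, we may assume that $\bar x=0$, $\bar y=0$, and $\varepsilon=1$. The set $\mathcal A$ is non-empty by (3), and Proposition 3.1 applies with $D:=B_X\cap\operatorname{dom}F$ and $c:=\beta+\varrho$. The number $\mu:=\sup_{A\in\mathcal A}\|A\|$ is finite; under (a) this is the Banach–Steinhaus theorem. Fix $0<\eta<\min\{1,\varrho/5\}$ and put $\delta:=\min\{\eta,\ r/2,\ \eta/(\beta+\mu)\}$.

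*One small step.* Let $(x,v)\in\operatorname{gph}F\cap(\delta B_X\times\delta B_Y)$, $u\in D$, and $\tau\in(0,\delta]$. The point $x':=x+\tau(u-x)$ lies in $\operatorname{dom}F\cap rB_X$. So (3) gives $v'\in F(x')$ and $A\in\mathcal A$ with $\|v'-v-\tau A(u-x)\|\le\beta(1+\delta)\tau$. By the choice of $\delta$,
$$\|x'-x\|\le(1+\eta)\tau\quad\text{and}\quad\|v'-v-\tau Au\|\le(\beta+\eta)\tau.\tag{5}$$

*Many small steps.* Put $\delta_0:=\delta/(c+\beta+6)$. Fix $(x_0,v_0)\in\operatorname{gph}F\cap(\delta_0B_X\times\delta_0B_Y)$, $t\in(0,\delta_0)$, and a target $y=v_0+tz$ with $z\in cB_Y$. Take $E$ from Proposition 3.1, and an equivalent norm $|\cdot|\ge\|\cdot\|$ on $E$ with Fréchet differentiable square. Let $S$ consist of all $(s,x,v,e)\in[0,t]\times\operatorname{gph}F\times E$ such that
$$\|x-x_0\|\le(1+\eta)s,\qquad\|v-v_0-sz-e\|\le(\beta+4\eta)s,\qquad|e|^2\le\eta^2ts.\tag{6}$$
Here $s$ is the elapsed time and $e$ is the accumulated error. The set $S$ contains $(0,x_0,v_0,0)$ and is complete for the sum of the original norms. Its points satisfy $\|e\|\le\eta t$, $\|x\|\le\delta$, and $\|v\|\le\delta$.

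Consider $p=(s,x,v,e)\in S$ with $s<t$. Let $e^*$ be the derivative of $|\cdot|^2$ at $e$, and let $u\in D$ correspond to $e^*$ by Proposition 3.1. Put $M:=\mu+c+3$, and choose $\tau\in(0,t-s]$ so small that
$$|e+\tau w|^2\le|e|^2+\tau\langle e^*,w\rangle+\eta^2t\tau\quad\text{for all }w\in MB_E.$$
Take $x',v',A$ as in (5), and then $w$ as in (1). We have $\|w\|\le M$, and therefore
$$\|v'-v-\tau z-\tau w\|\le(\beta+4\eta)\tau\quad\text{and}\quad|e+\tau w|^2\le|e|^2+\eta^2t\tau.$$
Adding these inequalities and the first one in (5) to (6), we get
$$p':=(s+\tau,x',v',e+\tau w)\in S.$$
Moreover, $\|p'-p\|\le L\tau$, where $L:=M+\mu+\beta+4$.

Consequently, the point of $S$ provided by Ekeland's principle for the function $(s,x,v,e)\mapsto Ls$ has $s=t$. At this point, (6) gives
$$\|x-x_0\|\le(1+\eta)t\quad\text{and}\quad\|v-y\|\le(\beta+5\eta)t.$$
Proposition 2.1 yields $\operatorname{sur}F(0,0)\ge(\varrho-5\eta)/(1+\eta)$. Let $\eta\downarrow0$. □

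The use of a minimax move to control the squared error is Blackwell's idea [1]. Smooth norms in non-smooth open mapping theorems go back at least to [7], and a one-step minimax inequality appears in [5, Proposition 3.7]. Reaching the final time by a maximality principle is a standard device of flow invariance; see [2]. What shortens the proof is that the smooth norm measures only $e$, which ends up of size at most $\eta t$. It therefore has no effect on the constant, and it need neither approximate the original norm nor be defined outside $E$. Under (a), the space $E$ is finite-dimensional and no renorming theorem is needed.

We now recover [4, Theorem 3.11], with its last case corrected.

**Corollary 3.3.** *Let $F$ have closed graph and closed convex domain, let $(\bar x,\bar y)\in\operatorname{gph}F$, and let a convex set $\mathcal A\subset\mathcal L(X,Y)$ satisfy (3) and (4) with positive constants. Each of the following conditions implies that $\operatorname{sur}F(\bar x,\bar y)\ge\varrho$:*

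* *(c1) $\mathcal A$ is relatively norm compact;*
* *(c2) $\mathcal A$ is SOT-compact;*
* *(c3) $\mathcal A$ has one element;*
* *(c4) $X$ is reflexive and $\mathcal A$ is bounded;*
* *(c5) $\mathcal A$ is WOT-compact and every $\mathcal Ax$ is norm compact;*
* *(c6′) $\mathcal A$ is bounded and SOT-closed, and every $\mathcal Ax$ is norm compact.*

*Proof.* Condition (c4) gives (b), and each of (c1)–(c3) gives (a). Under (c5), the weak and norm topologies agree on every $\mathcal Ax$, so WOT and SOT agree on $\mathcal A$. Under (c6′), $\mathcal A$ is a closed subset of the compact product $\prod_{x\in X}\mathcal Ax$. In both cases (c2) holds. □

In [4], cases (c1) and (c2) also require $F$ to be upper semi-continuous with compact convex values near $\bar x$, and (c5) also requires $Y$ to be separable. The printed case (c6) assumes only that $X$ is separable, $\mathcal A$ is bounded, and every $\mathcal Ax$ is compact. Its proof asserts that $\mathcal A$ is then SOT-compact, but only relative compactness follows. The next example, a modification of the set in [4, Remark 3.12(b)], shows that the statement itself fails.

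**Example 3.4.** Let $X:=C([0,1])$, $Y:=\mathbb R$, and $F\equiv\{0\}$. With $\lambda$ the Lebesgue measure and $\delta_s$ the Dirac measures, put
$$\mathcal A:=\operatorname{co}\{\delta_s:s\in[0,1]\}-\lambda.$$
For every $x\in X$, the set
$$\mathcal Ax=\Big[\min x-\int x\,d\lambda,\ \max x-\int x\,d\lambda\Big]$$
is compact and contains $0$. Hence (3) holds for all $\beta,r>0$. Every $A\in\mathcal A$ is a difference of two mutually singular probability measures, so $\|A\|=2$. Hence (4) holds with $\varepsilon=1$ and $\beta=\varrho=1/2$. All the assumptions of the printed case (c6) are satisfied, yet $\operatorname{sur}F(0,0)=0$.

Finally, we turn to [4, Theorem 3.6], which is attributed there to R. Cibulka, A.L. Dontchev, and V.M. Veliov [3]. As in [4], we match an operator with a displacement by a fixed point theorem. Since Proposition 2.1 tolerates errors, finitely many operators suffice. This dispenses with the two perturbation theorems, the verification of lower semi-continuity, and Michael's selection theorem used there.

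**Theorem 3.5.** *Let $F:X\rightrightarrows Y$ have closed graph, let $f$ be a $Y$-valued mapping with $\operatorname{dom}F\subset\operatorname{dom}f\subset X$, and let $\bar y\in f(\bar x)+F(\bar x)$. Let $\mathcal A\subset\mathcal L(X,Y)$ be convex and norm compact, and let $r,\beta,\varrho>0$. Suppose that:*

*(A) any $x,x'\in B(\bar x,r)\cap\operatorname{dom}f$ admit $A\in\mathcal A$ with $\|f(x)-f(x')-A(x-x')\|\le\beta\|x-x'\|$;*

*(B) for each $A\in\mathcal A$, the mapping $F_A:=f(\bar x)+A(\cdot-\bar x)+F$ satisfies $\operatorname{sur}F_A(\bar x,\bar y)\ge\beta+\varrho$;*

*(C) the sets $F_A^{-1}(y)\cap B(\bar x,r)$, for $A\in\mathcal A$ and $y\in Y$, are convex.*

*Then $\operatorname{sur}(f+F)(\bar x,\bar y)\ge\varrho$.*

*Proof.* After translations, $\bar x=0$ and $\bar y=f(0)=0$. Put $\ell:=\beta+2\max_{A\in\mathcal A}\|A\|$. By (A), $f$ and all $f-A$, $A\in\mathcal A$, are $\ell$-Lipschitz on $rB_X\cap\operatorname{dom}f$. Since $\operatorname{gph}F$ is closed and $\operatorname{dom}F\subset\operatorname{dom}f$, the graph of $f+F$ is closed near the origin.

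Fix $c\in(\beta,\beta+\varrho)$, and then $\eta\in(0,1)$ so small that $b:=\beta+(2\beta+2c+4\ell)\eta$ satisfies $b+c\eta<c$. Let $A_1,\dots,A_m\in\mathcal A$ be a $(c\eta/2)$-net of $\mathcal A$.

Take $(x,v)\in\operatorname{gph}(f+F)$, $t>0$, and $y\in B(v,ct)$, and put
$$G_i(h):=f(x)+A_ih+F(x+h).$$
These are translates of the finitely many mappings $A_i+F$. So by (B), once $\|x\|$, $\|v\|$, and $t$ are small enough, we have $\|x\|+3t\le r$ and
$$B(w,cs)\subset G_i(B(h,s))\quad\text{whenever }\|h\|\le t,\ \ w\in G_i(h)\cap B(y,ct),\ \ 0<s\le t.\tag{7}$$

The sets $P_i:=G_i^{-1}(y)\cap2tB_X$ are convex by (C). As $v\in G_i(0)$, (7) provides $h_i\in P_i\cap tB_X$. Since $y+(A_j-A_i)h_i\in G_j(h_i)$, (7) with $s:=\eta t$ shows that
$$h_i\in P_j+\eta tB_X\quad\text{whenever }\|A_i-A_j\|\le c\eta.\tag{8}$$

Let $\mathcal P:=\operatorname{co}\{A_1,\dots,A_m\}$ and $H:=\operatorname{co}\{h_1,\dots,h_m\}$. For $A\in\mathcal P$ and $h\in H$ define
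$$\begin{aligned}
\Phi(A)&:=\operatorname{co}\{h_i:\|A-A_i\|\le c\eta/2\},\\
N(h)&:=\{k\in\operatorname{dom}f-x:\|k-h\|<2\eta t\},\\
\Psi(h)&:=\{B\in\mathcal P:\|f(x+k)-f(x)-Bk\|\le bt\ \text{ for all }k\in N(h)\}.
\end{aligned}$$
Both $\Phi$ and $\Psi$ have convex values and closed graphs; for $\Psi$, note that the inequality defining $N(h)$ is strict. Clearly $\Phi(A)\ne\emptyset$, and $\Psi(h)=\mathcal P$ if $N(h)=\emptyset$. If $k_0\in N(h)$, then $\|k_0\|\le(1+2\eta)t\le3t$, so (A) and the choice of the net give an index $i$ with
$$\|f(x+k_0)-f(x)-A_ik_0\|\le(\beta+2\beta\eta+2c\eta)t.$$
Replacing $k_0$ by another point of $N(h)$ adds at most $4\ell\eta t$. Hence $A_i\in\Psi(h)$.

Kakutani's theorem, applied to $(A,h)\mapsto\Psi(h)\times\Phi(A)$ on $\mathcal P\times H$, gives $A\in\Psi(h)$ and $h\in\Phi(A)$. Choose $j$ with $\|A-A_j\|\le c\eta/2$. By (8) and the convexity of $P_j$, there is $k\in P_j$ with $\|k-h\|\le\eta t$; in particular, $k\in N(h)$. Put
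$$x':=x+k\quad\text{and}\quad v':=y+f(x')-f(x)-A_jk.$$
Then $v'\in(f+F)(x')$, $\|x'-x\|\le(1+\eta)t$, and $\|v'-y\|\le(b+c\eta)t$. Proposition 2.1 gives
$$\operatorname{sur}(f+F)(0,0)\ge\frac{c-b-c\eta}{1+\eta}.$$
Let $\eta\downarrow0$ and then $c\uparrow\beta+\varrho$. □
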